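# Packing Directed Cycles When the Optimum Is Superlinear

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of packing edge-disjoint cycles in a simple directed graph with $n$ vertices, and ask what happens when the fractional optimum $\nu_e^*$ is much larger than $n$. We analyze an algorithm that draws random edge weights once and then repeatedly removes a lightest cycle. Its ratio with respect to $\nu_e^*$ is $O(\log n)$ when $\nu_e^*\ge n\,\mathrm{polylog}(n)$, and $O(\epsilon^{-1}\log\epsilon^{-1})$ when $\nu_e^*\ge n^{1+\epsilon}$, for fixed $0<\epsilon\le\frac12$ and large $n$. For any fixed $\eta>0$, it achieves ratio $2+\eta$ when $\nu_e^*\ge n^{3/2}\mathrm{polylog}(n)$. The same bounds hold if every cycle must meet a prescribed set of vertices. For every fixed $\frac32<\alpha<2$, we show that the integrality gap on graphs with $\nu_e^*\ge n^\alpha$ is asymptotically exactly 2. On graphs with $\nu_e^*\ge n^{1+\epsilon}$ it is $\Omega(1/\epsilon)$. Both lower bounds also hold as quasi-NP-hardness of approximation. To our knowledge, a constant ratio under a density assumption alone was previously known only for an essentially quadratic optimum.

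## 1 Introduction

An instance of the edge-disjoint cycle packing problem (EDC) is a graph $G(V,E)$, and a solution is a set of edge-disjoint cycles, as large as possible. In the more general problem $s$-EDC, a set $S\subseteq V$ of *terminals* is also given, and only *$S$-cycles*, that is, cycles containing a terminal, may be used. We write $\nu_e$ for the optimum and $\nu_e^*$ for the value of the linear program

$$\begin{array}{ll}\text{maximize}&\sum_C x_C\\ \text{subject to}&\forall e\in E:\ \sum_{C:e\in C}x_C\le 1\\ &\forall C:\ x_C\ge 0,\end{array}\tag{1}$$

where $C$ ranges over the $S$-cycles. The integrality gap of the instance is $\nu_e^*/\nu_e$.

Salavatipour and Verstraete [18] proved that directed EDC has an integrality gap of $\Omega(\frac{\log n}{\log\log n})$. Their examples have bounded degree, so $\nu_e^*=O(n)$. In their rounding algorithm for vertex capacities, on the other hand, a fractional value above $n$ is the easy case and costs only a constant factor. There is a simple reason for this: that LP has at most $n$ constraints, so rounding down a basic solution loses at most $n$. For (1), the same argument loses up to $|E|$ and gives nothing. This suggests the following question.

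*Does directed edge-disjoint cycle packing nevertheless become easy once the optimum is well above the number of vertices?*

**Known results:** Krivelevich, Nutov, and Yuster [13] obtained ratios $O(\sqrt n)$ for directed EDC and $O(n^{2/3})$ for directed $s$-EDC. It is shown in [18] that the second bound is tight for their greedy algorithm, and that directed EDC is quasi-NP-hard to approximate within $O(\log^{1-\epsilon}n)$; see also [12]. For very dense instances, Nutov and Yuster [15], following Haxell and Rödl [9], used the regularity lemma to prove that $\nu_e^*-\nu_e=o(n^2)$ for EDC in simple directed graphs. So the gap tends to 1 when $\nu_e^*=\Omega(n^2)$. This says nothing when $\nu_e^*=n^\alpha$ with fixed $\alpha<2$, and we know of no earlier constant bound for any such $\alpha>1$.

**Related results:** Undirected EDC has an $O(\sqrt{\log n})$-approximation [13], which is nearly best possible [6]. Our question is easy in that setting (cf. [13]). An undirected graph with $n^{1+\epsilon}$ edges has a cycle of length $O(1/\epsilon)$, so removing shortest cycles gives ratio $O(1/\epsilon)$. Directed graphs have no such property. A balanced blow-up of a directed cycle of length $\ell$ has $(n/\ell)^2$ edge-disjoint cycles and no cycle shorter than $\ell$. Seymour [19] bounded the minimum size of a directed feedback set in terms of the fractional packing number. Reed et al. [16] bounded it in terms of the integral packing number, and a polynomial bound of this kind appears in [3].

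We answer the question positively, even for $s$-EDC. For simple directed graphs and large $n$, the results are as follows. Here $0<\epsilon\le\frac12$ and $\frac32<\alpha<2$ are fixed, and $K$ is a large constant.

| Assumption | Lower bound on the gap | Upper bound on the gap |
|---|---|---|
| $\nu_e^*\ge Kn\log^8 n$ | $\Omega(\log n/\log\log n)$ | $O(\log n)$ |
| $\nu_e^*\ge n^{1+\epsilon}$ | $\Omega(\epsilon^{-1})$ | $O(\epsilon^{-1}\log\epsilon^{-1})$ |
| $\nu_e^*\ge n^{\alpha}$ | $2-o(1)$ | $2+o(1)$ |

The upper bounds (Theorems 1 and 2) come from a randomized greedy algorithm that does not solve the LP. They need no assumption on degrees, connectivity, or cycle lengths. The lower bounds (Theorem 3) hold already for $S=V$, and the last two have corresponding hardness results (Theorem 4). In particular, the gap is 2 throughout the range $\frac32<\alpha<2$ and drops to 1 only at exponent 2.

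**Remark:** The upper bounds allow parallel edges. They therefore cover polynomially bounded edge capacities and, after splitting vertices, vertex capacities as well.

From now on, graphs are directed and loopless unless stated otherwise, and cycles of length two are allowed. A graph is *simple* if it has no parallel edges. We write $n$ and $m$ for the numbers of vertices and edges, and $\log$ for $\log_2$.

## 2 Approximation Algorithms

In this section $m\ge n\ge2$, which the hypotheses of both theorems imply. The algorithm has a fixed integer parameter $h\ge2$. Put
$$W=(3hm)^h,\qquad \Lambda=\sum_{i=1}^W\frac1i .$$

1. Independently for every edge $e$, choose a weight $w(e)\in\{1,\dots,W\}$ with $\Pr[w(e)=i]=\frac1{i\Lambda}$.
2. While the graph has an $S$-cycle, output one of minimum weight and delete its edges.

The weights are never updated. Since $W$ is polynomial in $m$ and step 2 needs only shortest paths, the running time is polynomial.

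**Theorem 1.** *For every $\eta>0$ there are constants $h$ and $K$ with the following property. On every instance of directed $s$-EDC with $\nu_e^*\ge Kn^{3/2}\log^2m$, the algorithm finds at least $\nu_e^*/(2+\eta)$ cycles with probability at least $1-1/m$.*

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $d\ge K\log^8m$ and $t=2+\frac{\log n}{\log d}$. On every instance of directed $s$-EDC with $\nu_e^*\ge dn$, the algorithm with $h=2$ finds $\Omega\big(\frac{\nu_e^*}{t\log t}\big)$ cycles with probability at least $1-1/m$.*

The algorithm imitates the exponential length functions of Awerbuch, Azar, and Plotkin [1] and of Garg and Könemann [7]. There an edge becomes more expensive as it fills up. An edge of capacity one cannot be filled gradually, so we instead give it a random position in the whole range of prices.

At any time, the absence of light $S$-cycles is witnessed by a dual solution of (1), and every edge whose weight is below its dual value has already been used. If the dual solution were independent of the weights, these edges would have a large total weight. To deal with the dependence, we show that a witness can always be taken from a small family that is fixed in advance. We can then apply a union bound, as Karger [11] does for cuts.

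We need three definitions. They depend only on $V$ and $S$.

- A *$g$-distance* is a function $\delta:V\times V\to\{0,\dots,g\}$ that vanishes on the diagonal, satisfies the directed triangle inequality, and has
$$\delta(s,v)+\delta(v,s)\ge g\qquad\text{for all }s\in S,\ v\ne s.\tag{2}$$
- A *$\rho$-cover* is a function $p:V\times V\to\{0,\dots,\rho\}$ under which every $S$-cycle of the complete directed graph on $V$ has length at least $\rho$.
- For positive integers $L$ and $M$, we say that $(V,S)$ *has $(L,M)$-certificates* if the following holds for every integer $\rho\ge1$. There is a family $\mathcal P_\rho$ of at most $(n+L\rho)^M$ $\rho$-covers such that every $L\rho$-distance $\delta$ satisfies $p\le\delta$ pointwise for some $p\in\mathcal P_\rho$.

**Lemma 1.** *For every $h\ge2$ there is a constant $K_h$ with the following property. If $(V,S)$ has $(L,M)$-certificates and $\nu_e^*\ge K_hM\log^2(mL)$, then with probability at least $1-1/m$ the algorithm finds at least $(1-\frac1h)^3\nu_e^*/L$ cycles.*

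*Proof.* Fix an integer $\rho$ with $hm\le\rho\le W$ and a cover $p\in\mathcal P_\rho$. For an edge $e=uv$ write $p(e)=p(u,v)$. If $x$ is an optimal solution of (1), then
$$\sum_{e\in E}p(e)\ge\sum_Cx_C\sum_{e\in C}p(e)\ge\rho\nu_e^*.$$
Let $Y_p$ be the total weight of the edges with $w(e)<p(e)$. The expected contribution of $e$ is $\sum_{1\le i<p(e)}i\cdot\frac1{i\Lambda}\ge\frac{p(e)-1}{\Lambda}$. Since $m\le\rho/h$ and $\nu_e^*\ge1$,
$$\mathrm E[Y_p]\ge\frac{\rho\nu_e^*-m}{\Lambda}\ge\Big(1-\frac1h\Big)\frac{\rho\nu_e^*}{\Lambda}.$$
The contributions are independent and lie in $[0,\rho]$. By the Chernoff bound, the inequality
$$Y_p\ge\Big(1-\frac1h\Big)^2\frac{\rho\nu_e^*}{\Lambda}\tag{3}$$
fails with probability at most $\exp(-\mathrm E[Y_p]/(2h^2\rho))\le\exp(-\nu_e^*/(4h^2\Lambda))$.

There are at most $W(n+LW)^M=\exp(O_h(M\log(mL)))$ choices of $(\rho,p)$, and $\Lambda=O_h(\log m)$. So if $K_h$ is large enough, then with probability at least $1-1/m$ inequality (3) holds for all of them. Assume that it does.

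Let $\gamma_1\le\dots\le\gamma_k$ be the weights of the cycles found. Take $hm\le\rho\le W$, and let $H$ be the graph that remains after exactly the cycles with $\gamma_i<L\rho$ have been deleted. Then $H$ has no $S$-cycle of weight less than $L\rho$. A closed walk through $s$ and another vertex contains a cycle through $s$, so
$$\delta(u,v)=\min\{\mathrm{dist}_H(u,v),L\rho\}$$
is an $L\rho$-distance. Choose $p\in\mathcal P_\rho$ with $p\le\delta$. Every edge of $H$ has $w(e)\ge p(e)$, so every edge counted in $Y_p$ has been deleted. Therefore
$$\sum_{i:\gamma_i<L\rho}\gamma_i\ \ge\ \Big(1-\frac1h\Big)^2\frac{\rho\nu_e^*}{\Lambda}.\tag{4}$$

Divide (4) by $\rho(\rho+1)$ and sum over $hm\le\rho\le W$. On the left, cycle $i$ contributes at most
$$\gamma_i\sum_{\rho>\gamma_i/L}\frac1{\rho(\rho+1)}\le L.$$
On the right, we use $\ln(3hm)=\frac1h\ln W\le\Lambda/h$ to get
$$\sum_{\rho=hm}^W\frac1{\rho+1}\ge\Lambda-\ln(3hm)\ge\Big(1-\frac1h\Big)\Lambda.$$
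Hence $Lk\ge(1-\frac1h)^3\nu_e^*$. □

It remains to construct certificates. Directed distances cannot be compressed in general, since even reachability takes $\Omega(n^2)$ bits to describe. We only need to certify that there is no short $S$-cycle, and for this we borrow from fast algorithms for the directed girth. The sampling test and the overlapping balls used below come from Chechik, Liu, Rotem, and Sidford [4]. The sharper test that leads to the factor 2 follows Dalirrooyfard and Vassilevska Williams [5]. Our use of these ideas is to produce feasible dual solutions with short descriptions.

Let $\delta$ be a $g$-distance and let $\emptyset\ne Z\subseteq A\subseteq V$. For $u,v\in A$ define
$$q_Z(u,v)=\max_{z\in Z}\max\{0,\ \delta(z,v)-\delta(z,u),\ \delta(u,z)-\delta(v,z)\}.$$
This function satisfies $0\le q_Z\le\delta$ and the triangle inequality, and it can only increase when $Z$ grows. It is determined by $Z$ and $2|Z||A|$ values of $\delta$. For a terminal $s\in A$ put
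$$\ell_s(v)=\delta(s,v)+q_Z(v,s),\qquad X_Z(s)=\{v\in A-\{s\}:\ell_s(v)<g/2\}.$$

**Lemma 2.** *If $Z$ consists of $r$ independent uniformly random vertices of $A$, then $\mathrm E[|X_Z(s)|]\le|A|/(r+1)$ for every terminal $s\in A$.*

*Proof.* Draw $z_0,\dots,z_r$ independently and uniformly from $A$, and let $Z_i=\{z_j:j\ne i\}$. Say that index $i$ *survives* if $z_i\in X_{Z_i}(s)$. Each index survives with probability $\mathrm E[|X_Z(s)|]/|A|$, so it suffices to show that at most one index survives.

Suppose that $i\ne j$ both survive, and write $v=z_i$ and $v'=z_j$. Since $v'\in Z_i$ and $v\in Z_j$,
$$q_{Z_i}(v,s)\ge\delta(v,v')-\delta(s,v'),\qquad q_{Z_j}(v',s)\ge\delta(v,s)-\delta(v,v').$$
It follows that
$$g>\delta(s,v)+q_{Z_i}(v,s)+\delta(s,v')+q_{Z_j}(v',s)\ge\delta(s,v)+\delta(v,s),$$
which contradicts (2). □

For a positive integer $R$, define the potential
$$\phi_{s,R}(v)=\min\{\delta(s,v),\ R-q_Z(v,s)\}\qquad(v\in A).$$
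From $u$ to $v$, the first term increases by at most $\delta(u,v)$. The second increases by $q_Z(u,s)-q_Z(v,s)\le q_Z(u,v)\le\delta(u,v)$. Thus
$$\phi_{s,R}(v)-\phi_{s,R}(u)\le\delta(u,v).\tag{5}$$
The potential equals $\delta(s,v)$ if $\ell_s(v)<R$, and $R-q_Z(v,s)$ otherwise. So once $q_Z$ is known, we can describe $\phi_{s,R}$ by listing only the vertices with $\ell_s(v)<R$ and their distances from $s$.

**Lemma 3.** *Every pair $(V,S)$ has $(2,O(n^{3/2}))$-certificates.*

*Proof.* Let $\delta$ be a $2\rho$-distance and take $A=V$. By Lemma 2, there is a set $Z$ of at most $\lceil\sqrt n\rceil$ vertices with $\sum_{s\in S}|X_Z(s)|\le n^{3/2}$. Write $\phi_s=\phi_{s,\rho}$, and note that $\phi_s(s)=0$. Let $p'(u,v)$ be the largest of the following numbers:

- zero;
- $\phi_s(v)-\phi_s(u)$, for each $s\in S$;
- $\rho-\phi_v(u)$, if $v\in S$ and $u\ne v$.

Then $p'\le\delta$. For the second kind of number this is (5). For the third, (2) gives
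$$\rho-\phi_v(u)=\max\{\rho-\delta(v,u),\ q_Z(u,v)\}\le\delta(u,v).$$

Consider a cycle through a terminal $s$, and let $us$ be its edge entering $s$. The part from $s$ to $u$ has $p'$-length at least $\phi_s(u)$, by telescoping. The edge $us$ has $p'$-length at least $\rho-\phi_s(u)$. So the cycle has length at least $\rho$. This remains true for $p=\min\{p',\rho\}$, which is therefore a $\rho$-cover with $p\le\delta$.

The cover $p$ is determined by $Z$, the distances to and from $Z$, the sets $X_Z(s)$, and the values $\delta(s,v)$ for $v\in X_Z(s)$. These form a list of $O(n^{3/2})$ integers between 0 and $\max\{n,2\rho\}$. Let $\mathcal P_\rho$ consist of the covers obtained in this way from all $2\rho$-distances. □

**Proof of Theorem 1:** Choose $h$ with $\frac12(1-\frac1h)^3\ge\frac1{2+\eta}$, and apply Lemmas 1 and 3. □

To get shorter certificates we use a smaller sample. The sets $X_Z(s)$ are then too large to list for every terminal, so we list only some balls inside them and recurse. The rule for choosing the radius is in the spirit of Seymour [19].

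**Lemma 4.** *For every integer $t\ge2$, every pair $(V,S)$ has $(L,M)$-certificates with $L=2+2\lceil t\log t\rceil$ and $M=O(t\,n^{1+2/t}\log n)$.*

*Proof.* Put $J=L/2$ and $b=n^{1/t}$, and let $\delta$ be a $2J\rho$-distance. We describe a recursive procedure that takes a set $A\subseteq V$ and writes a record. It is first called with $A=V$.

If $|A|\le2b$, the call is a *leaf*. It records $\delta$ on $A\times A$ and returns.

Otherwise, apply Lemma 2 with $r=\lceil4b\rceil$. By Markov's inequality, a given terminal $s\in A$ has $|X_Z(s)|>|A|/(2b)$ with probability less than $\frac12$. The set $X_Z(s)$ can only shrink when $Z$ grows. So for the union of $\lceil\log n\rceil$ independent samples, this probability is less than $1/n$. Hence there is a set $Z\subseteq A$ of size $O(b\log n)$ such that
$$|X_Z(s)\cup\{s\}|\le\frac{|A|}{2b}+1\le\frac{|A|}b\qquad\text{for all }s\in S\cap A.\tag{6}$$
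Record $Z$ and the distances between $Z$ and $A$ in both directions. Set $U=A$, and repeat the following while $U$ contains a terminal.

1. Pick a terminal $s\in U$, and let $B_j=\{v\in U:\ell_s(v)<j\rho\}$ for $1\le j\le J$.
2. Choose $j<J$ such that
$$|B_{j+1}|^{1+1/t}\le|B_j|\,|A|^{1/t}.\tag{7}$$
3. Record $s$, $j$, the set $B_{j+1}$, and $\delta(s,v)$ for $v\in B_{j+1}$. This determines $B_j$, and the potential $\phi=\phi_{s,(j+1)\rho}$ on $U$.
4. Call the procedure on $B_{j+1}$, and then remove $B_j$ from $U$.

*Step 2 is possible.* Let $\lambda_j=\ln(|A|/|B_j|)$. Since $s\in B_1$, we have $\lambda_1\le\ln n$. Since $B_J\subseteq X_Z(s)\cup\{s\}$, inequality (6) gives $\lambda_J\ge\frac1t\ln n$. Condition (7) says that $\lambda_j\le(1+\frac1t)\lambda_{j+1}$. If it failed for every $j$, then
$$\lambda_1>\Big(1+\frac1t\Big)^{J-1}\lambda_J\ge t\lambda_J\ge\ln n,$$
a contradiction.

*The record is short.* By (6), the sets shrink by a factor of at least $b$ from one level of the recursion to the next. So there are at most $t$ levels. The sets $B_j$ removed during one call are disjoint. By (7), the children $A'$ of a call $A$ therefore satisfy $\sum|A'|^{1+1/t}\le|A|^{1+1/t}$. Hence the sizes of the sets on each level sum to at most $n^{1+1/t}$. If we charge step 3 to the child it creates, a call $A$ accounts for $O(|A|b\log n)$ integers. The whole record thus consists of $O(t\,n^{1+2/t}\log n)$ integers between 0 and $\max\{n,L\rho\}$.

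*The record determines a cover.* Let $p'(u,v)$ be the largest of zero and the following numbers:

- $\delta(u,v)$, for each leaf containing $u$ and $v$;
- $q_Z(u,v)$, for each other call containing $u$ and $v$;
- $\phi(v)-\phi(u)$, for each execution of step 3 at which $u,v\in U$.

The record determines $p'$, and $p'\le\delta$ by (5). We show by induction on $|A|$ that every $S$-cycle $C$ whose vertices lie in a call $A$ has $p'$-length at least $\rho$.

For a leaf this follows from (2) and the triangle inequality. In any other call, the loop eventually removes a vertex of $C$, because $C$ contains a terminal. Consider the first iteration in which this happens. At its start all vertices of $C$ lie in $U$, and some vertex $u$ of $C$ lies in $B_j$. If $C$ lies within $B_{j+1}$, we are done by induction. Otherwise let $v$ be a vertex of $C$ outside $B_{j+1}$. The part of $C$ from $u$ to $v$ has length at least $\phi(v)-\phi(u)$, and the part from $v$ to $u$ has length at least $q_Z(v,u)$. The total is at least
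$$(j+1)\rho-q_Z(v,s)-\delta(s,u)+q_Z(v,u)\ \ge\ (j+1)\rho-\ell_s(u)\ >\ \rho,$$
where we used $q_Z(v,s)\le q_Z(v,u)+q_Z(u,s)$.

Taking $A=V$ shows that $p=\min\{p',\rho\}$ is a $\rho$-cover with $p\le\delta$. As before, let $\mathcal P_\rho$ consist of all covers obtained in this way. □

**Proof of Theorem 2:** Apply Lemma 4 with the parameter $t'=\max\{2,\lceil4\log n/\log d\rceil\}$. Then $t'=O(t)$, $t'=O(\log n)$, and $n^{2/t'}\le\sqrt d$. So $L=O(t\log t)$ and
$$M\log^2(mL)=O(n\sqrt d\,\log^4m).$$
If $d\ge K\log^8m$ and $K$ is large enough, then $\nu_e^*\ge dn$ implies the hypothesis of Lemma 1 for $h=2$. With probability at least $1-1/m$, the algorithm therefore finds at least $\nu_e^*/(8L)$ cycles. □

## 3 Integrality Gap and Hardness for Superlinear Optima

In this section $S=V$.

**Theorem 3.** *(a) For every $\epsilon>0$ there are arbitrarily large simple directed graphs with $\nu_e^*\ge n^{2-\epsilon}$ and $\nu_e\le(\frac12+\epsilon)\nu_e^*$.*

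*(b) For all integers $g\ge2$ and $d\ge128g^2$ there is a simple directed graph with $n\le d^{150g}$, $\nu_e^*\ge dn$, and $\nu_e\le2\nu_e^*/g$.*

For small $\epsilon$, taking $g=\lfloor\frac1{150\epsilon}\rfloor$ in (b) gives a gap of $\Omega(1/\epsilon)$ with $\nu_e^*\ge n^{1+\epsilon}$. More generally, disjoint copies of these graphs give a gap of $\Omega(\log n/\log d)$ with $\nu_e^*\ge dn$, for $\log^2n\le d\le n^{1/300}$. In this range Theorem 2 is tight up to the factor $\log t$.

Like [18], we start from a disjoint paths instance and close its paths into cycles. A *routing instance* is a simple acyclic graph with $k$ distinct ordered pairs of vertices $(s_i,t_i)$. We call it:

- *routable* if all pairs can be joined by edge-disjoint paths;
- *fractionally routable* if all pairs can simultaneously send one unit of flow, with total flow at most 1 on each edge;
- *$\beta$-blocked* if at most $\beta k$ of the pairs can be joined by edge-disjoint paths;
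- *normal* if the $2k$ vertices $s_i,t_i$ are distinct, no edge enters any $s_i$, and no edge leaves any $t_i$.

Our basic example is the grid of Garg, Vazirani, and Yannakakis [8], which is also the building block in [18]. Draw $r\ge2$ segments across a vertical strip so that every two cross in its interior and no three meet. Direct segment $i$ from its left end $s_i$ to its right end $t_i$. Replace each crossing by one edge that both segments traverse. Two paths that join different pairs exchange their vertical order, so they share an edge. On the other hand, sending half a unit along each segment is feasible. Now take two copies of this graph, and identify the two copies of each $s_i$ and of each $t_i$. This gives:

**Fact 1:** For every $r\ge2$ there is a normal routing instance with $2r^2$ vertices that is fractionally routable and $\frac2r$-blocked.

Blowing up the vertices would make this instance dense, but it would also let the paths avoid one another. Instead we overlay many copies so that no path for a pair can leave its own copy. We use Behrend's sphere [2] for this, as in the constructions of Ruzsa and Szemerédi [17] and Hesse [10].

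**Lemma 5.** *Let $D$ be a normal routing instance with $n_0$ vertices, and let $\kappa\ge3$ and $Q\ge1$ be integers. There is a routing instance $\hat D$ with $N=n_0^{\kappa+1}Q^\kappa$ vertices and $\Delta\ge Q^{2\kappa-2}/\kappa$ pairs that is routable, fractionally routable, or $\beta$-blocked whenever $D$ is. It can be constructed in time polynomial in $N$.*

*Proof.* Name the vertices of $D$ by $0,\dots,n_0-1$ in a topological order in which every $s_i$ precedes every $t_j$. Write $[Q]=\{1,\dots,Q\}$. The points of $[Q]^\kappa$ have at most $\kappa Q^2$ different Euclidean norms. So some set $\Sigma\subseteq[Q]^\kappa$ of size at least $Q^{\kappa-2}/\kappa$ lies on a sphere.

The vertex set of $\hat D$ is $V(D)\times[n_0Q]^\kappa$. For each $x\in[Q]^\kappa$ and $a\in\Sigma$, add a copy $D_{x,a}$ of $D$, including its pairs, by mapping $u$ to $(u,x+ua)$. Any two vertices of a copy determine $a$ and $x$. Hence the copies are edge-disjoint, $\hat D$ is simple, and all pairs are distinct. The first coordinate increases along every edge, so $\hat D$ is acyclic. Integral or fractional routings of the copies combine into one of $\hat D$.

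Consider a path in $\hat D$ that joins a pair $(s,x+sa)$, $(t,x+ta)$ of $D_{x,a}$. Let its first coordinates be $s=u_0<\dots<u_\ell=t$, and let its $j$th edge come from a copy with direction $a_j\in\Sigma$. Then
$$\sum_{j=1}^\ell(u_j-u_{j-1})a_j=(t-s)a.$$
So $a$ is a convex combination of the $a_j$ with positive coefficients. All these points lie on one sphere, so every $a_j$ equals $a$. The path therefore stays in $D_{x,a}$. It follows that $\hat D$ is $\beta$-blocked if $D$ is. □

There are two ways to close the paths. The first is to add a feedback edge for each pair. As observed in [18], this does not give an unbounded gap for the grid, because a cycle may use two feedback edges. At high density, however, it gives exactly the right answer.

**Lemma 6.** *Fix $\epsilon>0$. From a normal routing instance $D$ one can construct in polynomial time a simple graph $G$ with $n$ vertices and an integer $F\ge n^{2-\epsilon}$ such that:*

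1. *if $D$ is fractionally routable then $\nu_e^*(G)\ge F$, and if $D$ is routable then $\nu_e(G)\ge F$;*
2. *if $D$ is $\beta$-blocked then $\nu_e(G)\le\frac{1+\beta}2F$.*

*Proof.* Apply Lemma 5 with $\kappa=\max\{3,\lceil5/\epsilon\rceil\}$ and $Q=n_0^{\kappa+1}\ge\kappa$. Let $G$ be $\hat D$ together with a feedback edge from $t$ to $s$ for each pair $(s,t)$, and let $F=\Delta$. Then $n=Q^{\kappa+1}$ and $F\ge Q^{2\kappa-3}\ge n^{2-\epsilon}$.

Closing each path by its feedback edge proves item 1. For item 2, note that every cycle uses a feedback edge, and a cycle that uses exactly one joins the corresponding pair in $\hat D$. If a packing has $y$ cycles of the latter kind, then $y\le\beta F$, and the packing has size at most $y+(F-y)/2$. □

The second way follows the idea in [18] of using large girth to make unintended cycles expensive. An ordinary bipartite graph suffices here.

**Lemma 7.** *Let $D$ be a normal routing instance with $n_0$ vertices, and let $g\ge2$ and $d\ge n_0$ be integers. In time $d^{O(g)}$ one can construct a simple graph $G$ with $n\le d^{150g}$ vertices and an integer $F\ge dn$ such that:*

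1. *if $D$ is fractionally routable then $\nu_e^*(G)\ge F$, and if $D$ is routable then $\nu_e(G)\ge F$;*
2. *if $D$ is $\beta$-blocked then $\nu_e(G)\le(4\beta+\frac1g)F$.*

*Proof.* Apply Lemma 5 with $\kappa=3$ and $Q=12dn_0^4$. Then $N=12^3d^3n_0^{16}\le d^{30}$ and $4dN\le\Delta\le N^2$.

Put $T=\Delta^{2g}$. By adding edges greedily, construct an edge-maximal undirected bipartite graph $B$ with $T$ vertices on each side, maximum degree at most $\Delta$, and girth at least $2g$. Let $F=|E(B)|$. We claim that $F\ge T\Delta/2$. This is clear if all left vertices have degree $\Delta$. Otherwise let $u$ be a left vertex of smaller degree. By maximality, every right vertex of degree less than $\Delta$ is within distance $2g-2$ of $u$. There are at most $\Delta^{2g-1}\le T/2$ such vertices, and the claim follows.

By König's theorem, the edges of $B$ have a proper coloring whose colors are the $\Delta$ pairs of $\hat D$. Take a separate copy $\hat D^u$ of $\hat D$ for each vertex $u$ of $B$. For every edge $uv$ of color $(s,t)$, add two *links*: an edge from $t^u$ to $s^v$, and an edge from $t^v$ to $s^u$. The resulting graph $G$ is simple, and
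$$n=2TN\le2N^{4g+1}\le d^{150g},\qquad \frac Fn\ge\frac{\Delta}{4N}\ge d.$$

For an edge $uv$ of color $(s,t)$, any $s$–$t$ paths in $\hat D^u$ and $\hat D^v$ form a cycle together with the two links. In the same way, two unit flows give fractional cycles of total value 1. The coloring is proper, so each pair in each copy is used at most once. This proves item 1.

For item 2, consider a packing of cycles. There are $2F$ links, so at most $F/g$ of the cycles use $2g$ or more links. Let $C$ be any other cycle of the packing. It uses a link because $\hat D$ is acyclic, and its links trace a closed walk in $B$ of length less than $2g$. Since $B$ has girth at least $2g$, this walk, read cyclically, traverses some edge $uv$ and immediately returns along it. Thus $C$ enters $\hat D^v$ at $s^v$ and next leaves it at $t^v$, where $(s,t)$ is the color of $uv$. In between, it joins this pair inside $\hat D^v$.

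Different cycles give different pairs or different copies, because they use different links. Each copy is $\beta$-blocked, so there are at most $2T\beta\Delta\le4\beta F$ such cycles. □

**Proof of Theorem 3:** For (a), apply Lemma 6 to the instance of Fact 1 with any large $r\ge1/\epsilon$. For (b), apply Lemma 7 to that instance with $r=8g$, so that $n_0=128g^2$ and $\beta=\frac1{4g}$. □

For hardness we replace the grid by a hard instance of disjoint paths. We use the following consequence of the work of Ma and Wang [14], in the form given in [18, Theorem 6].

**Fact 2:** For every fixed $\beta>0$, distinguishing routable instances from $\beta$-blocked instances is NP-hard under quasi-polynomial time reductions.

The instances there are acyclic. We may assume that they are simple and normal, by subdividing edges and attaching a new source and a new sink for each pair. Neither operation changes which sets of pairs can be joined.

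**Theorem 4.** *Fix $0<\epsilon\le\frac1{600}$. Unless $NP\subseteq BPTIME(2^{\mathrm{polylog}(n)})$, no randomized polynomial time algorithm for directed EDC achieves either of the following:*

*(a) ratio $2-\epsilon$ on all simple graphs with $\nu_e\ge n^{2-\epsilon}$;*

*(b) ratio $\frac1{600\epsilon}$ on all simple graphs with $\nu_e\ge n^{1+\epsilon}$.*

*For deterministic algorithms it suffices to assume $NP\not\subseteq DTIME(2^{\mathrm{polylog}(n)})$.*

*Proof.* For (a), apply Lemma 6 to an instance $D$ from Fact 2 with $\beta=\epsilon/2$. If $D$ is routable, then $\nu_e(G)\ge F\ge n^{2-\epsilon}$. The algorithm must then return at least $\frac F{2-\epsilon}>\frac{1+\beta}2F$ cycles. If $D$ is $\beta$-blocked, no packing of that size exists. Running the algorithm and checking its output therefore distinguishes the two cases.

For (b), let $g=\lfloor\frac1{150\epsilon}\rfloor>\frac1{300\epsilon}$ and $\beta=\frac1{4g}$. Apply Lemma 7 with $d=n_0$, which takes polynomial time because $g$ is fixed. We have $n\le d^{1/\epsilon}$, so $F\ge n^{1+\epsilon}$. If $D$ is routable, the algorithm must return at least $600\epsilon F>2F/g$ cycles. If $D$ is $\beta$-blocked, then $\nu_e(G)\le2F/g$. Again the two cases can be distinguished. □

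We do not know whether the factor $\log t$ in Theorem 2 is needed, or whether $\frac32$ is the smallest exponent above which the gap equals 2.

## References

1. B. Awerbuch, Y. Azar, and S. Plotkin, *Throughput-competitive on-line routing*, In Proc. of FOCS 1993.
2. F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Nat. Acad. Sci. USA 32:331–332, 1946.
3. V. Campos, A. Ibiapina, R. Lopes, R. Nogueira, and I. Sau, *Toward a human-friendly proof of a polynomial bound for the Directed Grid Theorem*, arXiv:2611.34710, 2026.
4. S. Chechik, Y. P. Liu, O. Rotem, and A. Sidford, *Constant girth approximation for directed graphs in subquadratic time*, In Proc. of STOC 2020. arXiv:1907.10779.
5. M. Dalirrooyfard and V. Vassilevska Williams, *Conditionally optimal approximation algorithms for the girth of a directed graph*, In Proc. of ICALP 2020. arXiv:2004.11445.
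6. Z. Friggstad and M. R. Salavatipour, *Approximability of packing disjoint cycles*, Algorithmica 60:395–400, 2011.
7. N. Garg and J. Könemann, *Faster and simpler algorithms for multicommodity flow and other fractional packing problems*, SIAM J. Computing 37(2):630–652, 2007.
8. N. Garg, V. V. Vazirani, and M. Yannakakis, *Primal-dual approximation algorithms for integral flow and multicut in trees*, Algorithmica 18:3–20, 1997.
9. P. E. Haxell and V. Rödl, *Integer and fractional packings in dense graphs*, Combinatorica 21:13–38, 2001.
10. W. Hesse, *Directed graphs requiring large numbers of shortcuts*, In Proc. of SODA 2003.
11. D. R. Karger, *Random sampling in cut, flow, and network design problems*, Mathematics of Operations Research 24(2):383–413, 1999.
12. M. Krivelevich, Z. Nutov, M. R. Salavatipour, J. Verstraete, and R. Yuster, *Approximation algorithms and hardness results for cycle packing problems*, ACM Transactions on Algorithms 3(4), 2007.
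13. M. Krivelevich, Z. Nutov, and R. Yuster, *Approximation algorithms for cycle packing problems*, In Proc. of SODA 2005, pages 556–561.
14. B. Ma and L. Wang, *On the inapproximability of disjoint paths and minimum Steiner forest with bandwidth constraints*, J. Computer and System Sciences 60(1):1–12, 2000.
15. Z. Nutov and R. Yuster, *Packing directed cycles efficiently*, Discrete Applied Mathematics 155(2):82–91, 2007.
16. B. Reed, N. Robertson, P. Seymour, and R. Thomas, *Packing directed circuits*, Combinatorica 16(4):535–554, 1996.
17. I. Z. Ruzsa and E. Szemerédi, *Triple systems with no six points carrying three triangles*, Colloq. Math. Soc. János Bolyai 18:939–945, 1978.
18. M. R. Salavatipour and J. Verstraete, *Disjoint cycles: integrality gap, hardness, and approximation*, In Proc. of IPCO 2005.
19. P. D. Seymour, *Packing directed circuits fractionally*, Combinatorica 15(2):281–288, 1995.
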